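# Partially Interpretable Models Are Hard to Find in Any Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

A partially interpretable model answers with a short decision list where it can, and defers to a black box elsewhere. Frost, Lipton, Mansour and Moshkovitz (2024) showed how to match the best list of $k$ rules, drawn from $N$ candidates, up to constant factors in length, coverage and mistakes. Their algorithm takes time $N^{\Theta(k)}$. We prove that this cost is essentially unavoidable, whatever form the output takes.

Suppose that some list of $k$ rules, all with the same label, has constant coverage and a vanishing rate of mistakes. Under the randomized Exponential Time Hypothesis, no algorithm running in time $N^{k^{1-\epsilon}}$ can always find a model of $\mathrm{poly}(k)\log N$ bits that noticeably beats random guessing on a noticeable part of the data. The model may be a list, a tree, a circuit or an arbitrary program, and the algorithm may be given a perfect black box. A second bound excludes models of $\mathrm{poly}(k,\log N)$ bits in time $N^{k^{\delta}}$. In particular, there is no efficient Occam algorithm for noisy disjunctions with output of this size, even for weak learning.

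**Keywords:** Interpretability, Decision Lists, Agnostic Learning, Hardness of Approximation

## 1. Introduction

A common argument for interpretable learning is that an accurate simple model often exists, so the task is to find it (Rudin, 2019). Partially interpretable models ask for less. The simple model must serve only part of the population, and a black box serves the rest. The most transparent case is a *one-sided* list, whose rules all return the same label. Each rule that fires is then a sufficient explanation on its own.

Frost et al. (2024) gave an approximation guarantee for this setting. If some list has length $k$, coverage $c$ and mistake rate $b$, they find one with length $4k$, coverage $c/2$ and mistake rate $4b$. Each rule they output is a conjunction of up to $k$ of the $N$ given conditions and their negations. The algorithm enumerates all such conjunctions, so it is no faster than exhaustive search.

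Can a guarantee of this kind be achieved efficiently? Hardness results for proper learning do not settle the question, because the output already has a richer form than the benchmark. Excluding that one form would also leave trees, scoring systems and every other compact model.

We exclude all of these at once, using only the fact that they have short descriptions. This has three consequences.

1. **The known running time is nearly optimal.** The exponent $k$ cannot be reduced to $k^{1-\epsilon}$, even if we accept any polynomial loss in length and coverage, and a mistake rate of 49%.
2. **The tradeoff between accuracy and interpretability can be purely computational.** In our instances a perfect dense model is easy to learn and an excellent short list exists. Yet no efficient learner finds a short model that is useful on even 1% of the data.
3. **The existence of a simple model cannot be tested efficiently.** It is just as hard to tell data with an excellent short list from data on which every short model is useless.

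### 1.1. Our results

**Theorem 1 (main theorem, informal)** *Assume the randomized Exponential Time Hypothesis. Given data on which a one-sided list of $k$ rules has constant coverage and an arbitrarily small mistake rate, finding any model with nontrivial coverage and accuracy requires*

- *time $N^{k^{1-o(1)}}$, if the model has $\mathrm{poly}(k)\log N$ bits;*
- *time $N^{k^{\Omega(1)}}$, if the model has $\mathrm{poly}(k,\log N)$ bits.*

*The first bound holds even when the mistake rate is polynomially small in $k$.*

The proof combines recursive secret sharing with two new agreement theorems. These allow lists of local assignments that are longer than the number of local views by any polynomial factor.

### 1.2. Related work

Schwartz et al. (2026) study partially interpretable trees, using exact search and greedy methods. A one-sided list is a disjunction, so the closest lower bounds concern agnostic learning of disjunctions or, equivalently, conjunctions. Table 1 compares the results that rest on worst-case assumptions.

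Table 1: Hardness of learning under worst-case assumptions

| Work | Benchmark | Outputs excluded |
|---|---|---|
| Feldman et al. (2009) | noisy conjunction | conjunctions |
| Khot and Saket (2008) | noisy conjunction | CNFs of constant width |
| Feldman et al. (2012) | noisy conjunction | halfspaces |
| Hirahara (2022) | parity | all programs, with a sublinear size gap |
| Cavalar et al. (2026) | monotone formula | monotone circuits, with a superpolynomial gap |
| This paper | noisy disjunction | all programs, with any polynomial gap |

The first three rows restrict the form of the output, whereas we restrict only its size. To our knowledge, no lower bound of the latter kind was known for disjunctions with small noise. Daniely and Shalev-Shwartz (2016) allow arbitrary outputs, but they use an average-case assumption and do not exclude constant-factor approximation. Applebaum et al. (2008) describe barriers to removing the size restriction under worst-case assumptions.

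We borrow several ideas. Hirahara (2022) used secret sharing to prove hardness of learning programs. Our basic sharing step is the 2-out-of-$K$ scheme of Naor and Shamir (1994); see Bogdanov et al. (2016) for reconstruction by an OR in general. Random blocks of constraints and agreement tests appear in Dinur and Manurangsi (2018), whose gap is $k^{1-o(1)}$. Guruswami et al. (2024) study lists of local assignments of constant length. Other tools are credited where they are used.

## 2. Problem formulation

There are $N$ candidate conditions. We identify an example with the vector $x\in\{0,1\}^N$ of their truth values, and its label is $y\in\{0,1\}$. Logarithms are to base two.

A *partial model* is a function $h:\{0,1\}^N\to\{0,1,\perp\}$, where $\perp$ defers to the black box. A one-sided list of length $k$ returns $1$ if one of its $k$ conditions holds, and returns $\perp$ otherwise. We use four measures, with probabilities taken over a training set or a distribution.

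1. **Coverage:** $\Pr[h(x)\ne\perp]$.
2. **Mistakes:** $\Pr[h(x)\neq y\mid h(x)\ne\perp]$.
3. **Advantage:** $\mathrm{adv}(h)=\Pr[h(x)=y]-\Pr[h(x)=1-y]$. This equals $\text{coverage}\cdot(1-2\cdot\text{mistakes})$. A model with negligible advantage therefore covers almost nothing or does little better than guessing.
4. **Size:** the length of the shortest description of $h$ in a fixed *description scheme*. A scheme is any map, for each $N$, from bit strings to partial models. We assume only that one-sided lists of length $k$ have size $O(k\log N)$.

The randomized Exponential Time Hypothesis (rETH) states that, for some $\eta>0$, no randomized algorithm solves 3SAT on $r$ variables in time $2^{\eta r}$. We use the following standard consequence of sparsification (Impagliazzo et al., 2001) and quasi-linear PCPs (Dinur, 2007).

**Fact 2** *There are constants $a,D\ge1$ and $\zeta>0$, and a finite alphabet $\Sigma$, with the following property. Consider systems $\Phi$ of $n$ constraints, each on two variables over $\Sigma$, in which every variable occurs in at most $D$ constraints. Call $\Phi$* far *if every assignment violates at least $\zeta n$ constraints. Under rETH, no randomized algorithm distinguishes satisfiable systems from far systems in time $2^{n/(\log n)^a}$.*

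## 3. Construction

We turn $\Phi$ into a distribution over labeled examples.

**Blocks and conditions.** Take $k$ sets of constraints $E_1,\dots,E_k$, called *blocks*, each of size at most $W$. Let $V_i$ be the set of variables occurring in $E_i$. Create a condition $(i,\sigma)$ for each $i\in[k]$ and each $\sigma\in\Sigma^{V_i}$ that satisfies $E_i$. Add always-false conditions until there are $N_0=k|\Sigma|^{2W}$.

**Splitting a bit into $r$ shares.** The bit $1$ becomes a uniformly random unit vector in $\{0,1\}^r$. The bit $0$ becomes the all-ones vector with probability $1/r$, and the all-zeros vector otherwise. Any single share equals $1$ with probability $1/r$, whatever the bit was. The OR of all the shares usually recovers the bit.

**The tree.** Fix integers $d\geq1$ and $K\ge2$. Take a tree of depth $d$ in which each node at depth $j-1$ has $K_j=K^{2^{j-1}}$ children. It has $s=K^{2^d-1}$ leaves.

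**Hidden positions.** Let $N_1=2N_0$, $H=N_1^4$ and $N=N_1H$. Draw $\pi\in[H]^{N_1}$ uniformly, once for all examples.

**Algorithm 1** Drawing one example

1. Draw $y\in\{0,1\}$ uniformly.
2. Give each leaf $v$ an independent uniform block $i(v)\in[k]$. For every node $v$, let $V_v$ be the intersection of the variable sets of the blocks at the leaves of its subtree.
3. Set $B(\mathrm{root},u)=y$ for every $u\in\Sigma^{V_{\mathrm{root}}}$.
4. From the top down, for each inner node $v$ and each $u\in\Sigma^{V_v}$, split $B(v,u)$ among the children of $v$, using fresh randomness. For each child $v'$ and each $u'\in\Sigma^{V_{v'}}$ extending $u$, let $B(v',u')$ be the share of $v'$.
5. Let $z_{(i,\sigma)}$ be the OR of $B(v,\sigma)$ over the leaves with $i(v)=i$.
6. Append to $z$ another $N_0$ bits, each independently equal to $y$ with probability $\frac12+N_0^{-1/4}$.
7. For each $j\in[N_1]$, set $x_{j,\pi_j}=z_j$. Fill the other coordinates of $x\in\{0,1\}^{N_1\times H}$ with fair coins. Return $(x,y)$.

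The algorithm runs in time $\mathrm{poly}(N,s)$. Step 6 supplies the black box: let $f$ be the majority of the $N_0$ coordinates that hold the appended bits. By Hoeffding's inequality, $f$ errs with probability at most $e^{-2\sqrt{N_0}}$.

## 4. Provable guarantees

The input to the *$(b,S,\gamma)$-gap problem* is an integer $k$, a training set of $N^2$ examples, and a majority vote $f$ that labels all of them correctly. The task is to distinguish two cases.

- **Yes:** some one-sided list of length $k$ covers every positive example, has coverage at least $1/3$, and has mistakes at most $b$.
- **No:** every partial model of size at most $S$ has advantage at most $\gamma$.

**Theorem 3 (main theorem)** *Assume rETH. Fix a description scheme and an integer $C\ge2$.*

*(a) For every $\epsilon\in(0,1)$ there is $\delta>0$ such that no randomized algorithm solves the $(k^{-\delta},\,k^C\log N,\,k^{-C})$-gap problem in time $2^{k^C}N^{O(k^{1-\epsilon})}$.*

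*(b) For every $b\in(0,1/2)$ there is $\delta>0$ such that no randomized algorithm solves the $(b,\,(k\log N)^C,\,(k\log N)^{-C})$-gap problem in time $N^{O(k^{\delta})}$.*

The bounds also apply to learners whose output can be evaluated within the stated time, since measuring the advantage of the output solves the gap problem. On a Yes instance, the guarantee of Frost et al. gives a model of $O(k^2\log N)$ bits with constant advantage. Part (a) thus excludes that guarantee in time $N^{k^{1-\epsilon}}$.

**Tightness.** Exhaustive search takes time $N^{O(k)}$, so the exponent in part (a) is nearly optimal.

The noise cannot be lowered to $o(1/k)$. Discard each condition that by itself makes more errors than the benchmark, and run $k$ steps of greedy maximum coverage. This gives coverage at least $(1-1/e)c$ and mistakes $O(kb)$ in polynomial time; see Juba et al. (2018) for guarantees of this type.

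Finally, the size restriction is essential to part (a). Polynomial regression learns disjunctions of length $k$ to any constant excess error in time $N^{O(\sqrt k)}$ (Kalai et al., 2008).

### 4.1. Proof ideas

A satisfying assignment selects one condition from each block. The OR of these conditions undoes all the splitting.

**Claim 4** *If $\Phi$ is satisfiable, some one-sided list of length $k$ fires with probability $1$ when $y=1$, and with probability at most $d/K$ when $y=0$.*

Now let $\Phi$ be far, and let a model read $L$ conditions. It can learn about $B(v,u)$ only through two different children of $v$, at assignments that both extend $u$.

One level of splitting would not be enough. A model could choose an assignment for each block, together with a compatible assignment for every other block, and so get by with $k^2$ conditions. We show that each further level costs the model another factor $k^{\Omega(1)}$, while the benchmark still has only $k$ rules.

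For a tuple $p\in[k]^s$, put $V_p=\bigcap_{i\in p}V_i$ and $E_p=\bigcap_{i\in p}E_i$. A *list system* gives each $p$ a list $R_p$ of at most $L$ assignments to $V_p$, each satisfying $E_p$. Repetitions are allowed. Entries of $R_p$ and $R_q$ are *compatible* if they agree on $V_p\cap V_q$. Let $\mathrm{match}(p,q)$ be the size of a maximum matching of compatible entries between the two lists.

**Definition 5** *The blocks are $(s,L,\rho)$-contracting if every list system satisfies*
$$\mathbb E_{p,q}\,\mathrm{match}(p,q)\le\rho\,\mathbb E_p|R_p|,$$
*where $p,q\in[k]^s$ are independent and uniform.*

**Claim 6** *Suppose the blocks are $(s,L,\rho)$-contracting. For every set $T$ of at most $L$ coordinates of $z$, the laws of $z_T$ given $y=0$ and given $y=1$ have total variation distance at most*
$$\xi:=Ls^2\rho^d+2LN_0^{-1/4}.$$

The main work is to show that random blocks are contracting. Small blocks give the nearly optimal exponent in part (a). Larger blocks allow $L$ to exceed any fixed power of $\log N$, which gives part (b).

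**Lemma 7 (small blocks)** *Let $\Phi$ be far, and suppose $Lk^{2s}\log(L+1)=o(n)$. Let each constraint independently draw $m$ uniform tuples from $[k]^s$ and join every block that appears in them. With probability $1-o(1)$, the blocks are $(s,L,\rho)$-contracting for*
$$\rho=\frac{80D^2\log((Dm+1)L)}{\zeta m}.$$

**Lemma 8 (large blocks)** *Let $\Phi$ be far. Fix positive integers $C'$ and $s$, and put $\ell^*=16^{C'+1}$ and $t=2\ell^*s$. Let $k=n$, and let each constraint join each block independently with probability $\alpha=n^{-1/(20t)}$. With probability $1-o(1)$, the blocks are $(s,k^{C'},\rho)$-contracting for $\rho=k^{-1/(10\ell^*)}$.*

In both lemmas $\rho$ does not depend on $s$, so the depth $d$ can be chosen after $\rho$.

### 4.2. From few conditions to few bits

A short program can read every coordinate, so Claim 6 does not yet bound its advantage. Step 7 closes this gap. To use $z_j$, a program must in effect store the position $\pi_j$.

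**Lemma 9** *Suppose the conclusion of Claim 6 holds. With probability at least $1-2N_1^{-L}$ over $\pi$, every partial model of size at most $\frac L5\log N$ has advantage at most $\xi+2N_1^{-1/2}$ on the distribution of $(x,y)$.*

## 5. Conclusion

Under rETH, neither abstention nor a change of representation makes short accurate models much easier to find than exhaustive search does. An efficient method with guarantees must assume more about the data, return a large model, or lose a polynomial factor in mistakes.

Two questions remain open. We do not know whether the time bound of part (a) and the size bound of part (b) hold together. Our instances also need noise, so the case of two-sided lists with no mistakes is not settled here.

## Appendix A. Proof of main theorem

**Proof (of Claim 4)** Let $\tau$ satisfy $\Phi$. Take the $k$ coordinates of $x$ that hold the conditions $(i,\tau|_{V_i})$. Their OR equals the OR of $B(v,\tau|_{V_v})$ over all leaves $v$.

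Follow the bits $B(v,\tau|_{V_v})$ down the tree. A node holding $1$ always has a child holding $1$, so the list fires when $y=1$. When $y=0$, it fires only if some node splits a $0$ into the all-ones vector. This has probability at most
$$\sum_{j=1}^d\frac{K_1\cdots K_{j-1}}{K_j}=\frac dK.\qquad\blacksquare$$

**Proof (of Claim 6)** Given $y$, the appended bits are independent of each other and of the rest. Each adds at most $2N_0^{-1/4}$ to the distance. It remains to prove the bound $Ls^2\rho^d$ when $T$ consists of conditions $(i,\sigma)$.

**Exposed pairs.** Fix the blocks at the leaves. The pairs $(v,u)$ form a forest, in which $(v',u')$ is a child of $(v,u)$ when $v'$ is a child of $v$ and $u'$ extends $u$. A leaf pair $(v,u)$ is *exposed* if $(i(v),u)\in T$. An inner pair $(v,u)$ is exposed if it has exposed children at two different children of $v$. The *view* of a pair is the collection of bits at the exposed leaf pairs in its subtree.

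We claim that the view of an unexposed pair has the same law for both values of $B(v,u)$. At a leaf the view is empty. At an inner pair, the views of the children are independent given the shares. By induction, those of the unexposed children have fixed laws. The exposed children all sit at one child of $v$, so they depend on a single share. The law of that share does not depend on $B(v,u)$, which proves the claim.

The views of the root pairs are independent given $y$, and they determine $z_T$. So the distance is at most the probability, over the leaf blocks, that some root pair is exposed.

**Counting exposed pairs.** The exposed assignments at a node depend only on $T$ and the blocks in its subtree. Each is a restriction of a member of $T$, so there are at most $L$. Let $r_j$ be their expected number at a node of depth $j$. We show that
$$r_{j-1}\le K_j^2\rho\, r_j. \tag{1}$$

For $p\in[k]^s$, place the initial coordinates of $p$ on the leaves of a depth-$j$ node. Let $R_p$ have one entry for each exposed assignment at that node, restricted to $V_p$. This is a list system with $\mathbb E|R_p|=r_j$.

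Fix a node $v$ of depth $j-1$ and two of its children $v',v''$. Let $q$ list the blocks below $v''$. Let $p$ list the blocks below $v'$, followed by those below the remaining children of $v$. Pad both to length $s$ with fresh uniform blocks. Then $p$ and $q$ are independent and uniform, and $V_p\cap V_q\subseteq V_v$.

Each $u\in\Sigma^{V_v}$ with exposed extensions at both $v'$ and $v''$ gives a compatible pair of entries. Different $u$ give disjoint pairs. The expected number of such $u$ is therefore at most $\rho r_j$. Summing over pairs of children gives (1).

Hence $r_0\le L\rho^d\prod_jK_j^2=Ls^2\rho^d$, and Markov's inequality finishes the proof. ■

**Proof (of Theorem 3)** Given $\Phi$, draw the blocks, draw $\pi$, and draw $N^2$ examples from Algorithm 1. Both parameter choices below have $s\le k\le n$, $L=k^{O(1)}$ and $W\ge\sqrt n$. Thus $\log N=O(W)$, and $N_0$ exceeds every polynomial in $k$. In both, the expected block size is at most $W/2$. By a Chernoff bound, all blocks have size at most $W$ with probability $1-o(1)$.

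The following also hold with probability $1-o(1)$.

- The vote $f$ labels every example correctly.
- If $\Phi$ is satisfiable, the list of Claim 4 covers all positive examples. By Hoeffding's inequality, it has empirical coverage at least $1/3$ and mistakes at most $2d/K$.
- If the blocks are $(s,L,\rho)$-contracting, every model of size at most $\frac L5\log N$ has empirical advantage at most
$$Ls^2\rho^d+k^{-\omega(1)}. \tag{2}$$

For (2), apply Claim 6 and Lemma 9. There are fewer than $2N_1^L$ such models. By Hoeffding's inequality and a union bound, sampling raises no advantage by more than $N^{-1/4}$.

**Part (a).** Use Lemma 7 with
$$k=\lceil(\log n)^{2(a+1)/\epsilon}\rceil,\qquad m=\lceil k^{\epsilon/2}\rceil,\qquad L=5k^C,$$
$$d=\lceil 6(C+1)/\epsilon\rceil,\qquad K=\lfloor(\log n)^{2^{-d-1}}\rfloor,\qquad W=\lceil 2nms/k\rceil.$$
Then $s\le\sqrt{\log n}$, so $Lk^{2s}\log(L+1)=n^{o(1)}$ and the lemma applies. It gives $\rho\le k^{-\epsilon/3}$ for large $n$.

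If $\Phi$ is far, (2) is $O(k^{-C-1})$, and we obtain a No instance. If $\Phi$ is satisfiable, we obtain a Yes instance, because $2d/K\le k^{-\delta}$ for some $\delta=\delta(C,\epsilon)>0$. Finally,
$$k^{1-\epsilon}\log N=O(nsk^{-\epsilon/2})=O\big(n/(\log n)^{a+1/2}\big).$$
Since $k^C$ is polylogarithmic in $n$, an algorithm with the stated running time contradicts Fact 2.

**Part (b).** Use Lemma 8 with $C'=2C+1$ and $L=k^{C'}$. These determine $\ell^*$ and $\rho$. Then take
$$d=10\ell^*(2C'+1),\qquad K=\lceil 2d/b\rceil,\qquad W=\lceil2\alpha n\rceil.$$
Here $s$ and $t$ are constants. For large $n$ we have $\log N\le k$, and so $(k\log N)^C\le k^{2C}\le\frac L5\log N$.

If $\Phi$ is far, (2) is $O(k^{-C'-1})$, and we obtain a No instance. If $\Phi$ is satisfiable, we obtain a Yes instance. With $\delta=1/(40t)$ we have $k^\delta\log N=O(n^{1-\delta})$, so an algorithm with the stated running time again contradicts Fact 2. ■

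## Appendix B. Random blocks are contracting

Write $Q=k^s$. Given a list system, fix a maximum matching for each pair $(p,q)$. Use the reverse matching for $(q,p)$, and the identity when $p=q$. The matchings form a graph on the set $U$ of all entries, and each entry has at most one neighbor in each list.

Let $\theta(w)$ be the fraction of lists in which the entry $w$ has a neighbor. The list system violates Definition 5 exactly when $U$ is nonempty and
$$\mathbb E_{w\in U}\,\theta(w)>\rho. \tag{3}$$
In both proofs we use (3) to build an assignment that violates fewer than $\zeta n$ constraints.

### B.1. Proof of Lemma 7

A *pattern* consists of the list lengths and the matchings, without the assignments. There are at most $(L+1)^{2LQ^2}$ patterns. We first fix one that satisfies (3). Put $\Lambda=\log((Dm+1)L)$.

**Most neighbors lie in one component.** For a sequence $P=(p_1,\dots,p_r)$, let $G(P)$ be the graph on the disjoint union of $R_{p_1},\dots,R_{p_r}$, with the matching edges between different positions. An entry $w\in U$ has at most one neighbor at each position.

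Among the components of $G(P)$ that contain a neighbor of $w$, call a largest one the *main* component, breaking ties in a fixed way. Let $\mathrm{stray}(w,P)$ count the neighbors of $w$ outside it. Let $\beta_r(w)$ be the expectation of this count for a uniform sequence $P$ of length $r$. We claim that
$$\sum_{r=1}^{Dm}\mathbb E_w\,\beta_r(w)\le(Dm+1)\Lambda. \tag{4}$$

Draw $Dm+1$ uniform tuples and add their lists to the graph one at a time. When a list is added, each stray neighbor of a new entry has its component joined to one that is at least as large. Its component therefore at least doubles. An old vertex is adjacent to at most one new entry, and its component can double at most $\Lambda$ times. So the total of all stray counts is at most $\Lambda$ times the final number of vertices. Taking expectations and dividing by $\mathbb E_p|R_p|$ gives (4).

**Choosing an entry.** Each $r$ has at most $D$ representations $r=jm'$ with $j\le D$. By (4), there is an integer $m'\in(m/2,m]$ such that $\beta(w):=\sum_{j=1}^D\beta_{jm'}(w)$ has mean at most $4D^2\Lambda$. Then $1+\beta(w)$ has mean at most $5D^2\Lambda$. By (3), $m'\theta(w)$ has mean above $40D^2\Lambda/\zeta$. So some entry $w$ satisfies
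$$\lambda:=m'\theta(w)\ge\frac8\zeta\,(1+\beta(w)).$$
Fix such $m'$ and $w$, depending only on the pattern.

**Few constraints are unlucky.** Now draw the blocks. For a constraint $e$, let $P_e$ be its first $m'$ tuples. For a variable $g$, let $P_g$ be the concatenation of $P_e$ over the constraints containing $g$. Let $X_e$ be the number of positions of $P_e$ at which $w$ has a neighbor. It is binomial with mean $\lambda$.

Call the constraint $e$ on variables $g,g'$ *unlucky* if
$$X_e\le\mathrm{stray}(w,P_g)+\mathrm{stray}(w,P_{g'}).$$
By Chebyshev's inequality, $\Pr[X_e\le\lambda/2]\le4/\lambda$. By Markov's inequality, the right side reaches $\lambda/2$ with probability at most $4\beta(w)/\lambda$. So $e$ is unlucky with probability at most $\zeta/2$.

Redrawing the tuples of one constraint changes the number of unlucky constraints by at most $2D$. By McDiarmid's inequality, that number reaches $\zeta n$ with probability at most $\exp(-\zeta^2n/(8D^2))$. There are only $e^{o(n)}$ patterns. Hence, with probability $1-o(1)$, every pattern satisfying (3) has fewer than $\zeta n$ unlucky constraints.

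**Decoding.** Assume this event, and suppose that a list system satisfies (3). A variable $g$ belongs to $V_p$ for every $p$ in $P_g$. So all entries in a component of $G(P_g)$ give $g$ the same value. Assign $g$ the value of the main component, or any value if $w$ has no neighbor there.

If $e$ is not unlucky, some neighbor of $w$ in $P_e$ lies in the main component for both variables of $e$. That entry satisfies $e$, and our assignment agrees with it on both variables. Fewer than $\zeta n$ constraints are violated, contradicting the assumption that $\Phi$ is far. ■

### B.2. Proof of Lemma 8

Let $M=\lceil n^{1/20}\ln n\rceil$. With probability $1-o(1)$, the blocks have the following property.

> (∗) For any $M$ disjoint nonempty sets $I_1,\dots,I_M\subseteq[k]$, each of size at most $t$, all but $n^{3/4}$ constraints belong to $\bigcap_{i\in I_j}E_i$ for some $j$.

Indeed, for a fixed family, each constraint is missed independently with probability at most $(1-\alpha^t)^M\le1/n$. So $r$ or more are missed with probability at most $1/r!$. Take $r=\lceil n^{3/4}\rceil$ and apply a union bound over at most $k^{tM}$ families.

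Assume (∗) and (3), and let $n$ be large. A walk in the graph on $U$ is determined by its first entry and the tuples it visits. We first find many pairs of entries joined by walks that can avoid any small set of blocks. The counting adapts the critical paths of Conlon et al. (2021).

**Critical walks.** By (3) and repeated use of Cauchy–Schwarz, the number of walks of length $\ell^*$, which is a power of two, is at least
$$|U|(\rho Q)^{\ell^*}=k^{-1/10}|U|Q^{\ell^*}.$$
Put $\tau_j=k^{-(\log j)/4}$. A walk of length $j\ge1$ is *heavy* if its ends are joined by more than $\tau_jQ^{j-1}$ walks of length $j$. Otherwise it is *light*. A heavy walk is *critical* if all its shorter subwalks are light. Walks of length one are light.

Since $|U|\le k^{C'}Q$ and $\tau_{\ell^*}=k^{-C'-1}$, there are at most $|U|Q^{\ell^*}/k$ light walks of length $\ell^*$. Each of the others contains a critical subwalk. A walk of length $\ell$ occurs at a given position in at most $Q^{\ell^*-\ell}$ walks of length $\ell^*$. So, for some $2\le\ell\le\ell^*$, there are at least $2\eta|U|Q^\ell$ critical walks of length $\ell$, where
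$$\eta=k^{-1/10}/(2\ell^*)^2.$$

Call two entries *linked* if some walk of length $\ell$ joins them and at least an $\eta$ fraction of such walks are critical. There are at most $|U|Q^\ell$ walks of length $\ell$. Therefore at least $\eta|U|Q^\ell$ of them have linked ends.

**Linked entries can avoid any $k^{1/4}$ blocks.** Two linked entries are joined by more than $\eta\tau_\ell Q^{\ell-1}$ critical walks. Consider those whose tuple at interior position $j$ contains a given block. By symmetry, assume $j\le\ell/2$.

There are at most $(s/k)Q^j$ choices for the first $j$ steps. The rest of the walk is light, so it has at most $\tau_{\ell-j}Q^{\ell-j-1}$ choices. As $\tau_{\ell-j}\le k^{1/4}\tau_\ell$, the total is at most $sk^{-3/4}\tau_\ell Q^{\ell-1}$.

We have $k^{1/4}\cdot\ell sk^{-3/4}<\eta$. So, for any set of at most $k^{1/4}$ blocks, the two entries are joined by a walk of length $\ell$ whose interior tuples avoid that set.

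**Choosing $M$ entries.** Some entry $w_0$ is the second vertex of at least $\eta Q^\ell$ walks with linked ends. Let $w$ be the neighbor of $w_0$ in a uniform list. Independently, let $v$ be reached from $w_0$ by following $\ell-1$ uniform tuples. Either may fail to exist. They exist and are linked with probability at least $\eta$. Any fixed block appears in the tuple of $w$ with probability at most $s/k$, and the same holds for $v$.

We now use dependent random choice (Fox and Sudakov, 2011). Call a pair of entries *bad* if their tuples share a block, or if the random $v$ is linked to both with probability below $k^{-1/2}$. Let $w'$ be an independent copy of $w$. Then
$$\Pr[v\text{ is linked to }w\text{ and }w']\ge\eta^2,$$
$$\Pr[v\text{ is linked to }w\text{ and }w',\text{ and }(w,w')\text{ is bad}]\le k^{-1/2}+s^2/k.$$
So, for some value of $v$, two independent copies of $w$ conditioned on being linked to it form a bad pair with probability $O(k^{-3/10})<M^{-2}$. Drawing $M$ such copies shows that there are entries $w_1,\dots,w_M$ with no bad pair.

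**Decoding.** Fix two of these entries and a set $I$ of at most $k^{1/4}$ blocks. The tuple of the random $v$ meets $I$ with probability at most $sk^{-3/4}<k^{-1/2}$. So some $v$ is linked to both entries and avoids $I$. The two entries are therefore joined by a walk of length $2\ell$ whose interior avoids $I$. That interior uses at most $t$ blocks. Since $Mt\le k^{1/4}$, we can greedily find $M$ such walks whose interiors use disjoint sets of blocks.

Apply (∗) to these sets. Apart from $2n^{3/4}$ exceptions, every variable assigned by both entries is assigned by every entry along one of the walks. Adjacent entries are compatible, so the two entries agree on that variable.

In total, $w_1,\dots,w_M$ conflict on at most $M^2n^{3/4}$ variables. Give each variable its value in the first $w_j$ that assigns it, and any value if there is none. The tuples of the $w_j$ are disjoint. By (∗), all but $n^{3/4}$ constraints are satisfied by some $w_j$. Our assignment thus violates at most $(1+DM^2)n^{3/4}=o(n)$ constraints, contradicting the assumption that $\Phi$ is far. ■

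## Appendix C. From few conditions to few bits

**Proof (of Lemma 9)** We use the density-restoring argument of Göös et al. (2016). Fix a model $h$, and let $A$ be the set of $\pi$ for which its advantage exceeds $\xi+2N_1^{-1/2}$. We show that $A$ has density below $H^{-L/2}=N_1^{-2L}$. There are fewer than $2N_1^L$ descriptions of at most $\frac L5\log N=L\log N_1$ bits, so a union bound then proves the lemma.

Suppose that $A$ has density at least $H^{-L/2}$, and draw $\pi$ uniformly from $A$. Choose a maximal set $T\subseteq[N_1]$ for which some value of $\pi_T$ has probability at least $H^{-|T|/2}$. The empty set qualifies, so $T$ exists. Every value of $\pi_T$ has probability at most $H^{L/2-|T|}$, which gives $|T|\le L$.

Condition on that value of $\pi_T$. By maximality, for every $J$ disjoint from $T$, each value of $\pi_J$ now has probability at most $H^{-|J|/2}$.

Fix $z$. Consider the law of the coordinates $x_{j,i}$ with $j\notin T$, averaged over this conditioned $\pi$. Its density with respect to the uniform distribution is $\mathbb E_\pi\prod_{j\notin T}2\cdot\mathbb I(x_{j,\pi_j}=z_j)$. With $\pi'$ an independent copy of $\pi$, the second moment of this density is
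$$\mathbb E_{\pi,\pi'}\,2^{|\{j\notin T:\ \pi_j=\pi'_j\}|}=\sum_{J:\,J\cap T=\emptyset}\Pr[\pi_J=\pi'_J]\le(1+H^{-1/2})^{N_1}\le1+\frac2{N_1}.$$
So these coordinates are within total variation distance $N_1^{-1/2}$ of uniform, for every $z$.

It follows that the averaged law of $(x,y)$ is within $N_1^{-1/2}$ of a law in which $x$ consists of $z_T$, at fixed positions, and independent fair coins. Under the latter law, every partial model has advantage at most $\xi$, because $|T|\le L$. The average advantage of $h$ is therefore at most $\xi+2N_1^{-1/2}$. Every $\pi$ in this average belongs to $A$, which is a contradiction. ■
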